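# Randomization in stable optimal policies for constrained average-cost Markov decision processes with typical costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider average-cost Markov decision problems with $m$ constraints on Borel subsets of Euclidean spaces, with a weakly continuous kernel and an inf-compact cost. Besides integrability, semicontinuity and a constraint qualification, we make two assumptions. First, almost invariant measures can be corrected at a Hölder rate, as in contracting models with suitable growth bounds. Second, the state does not return too quickly, as happens when the transition probabilities vanish on sets of Hausdorff dimension zero. We prove that, for almost every $C^r$ perturbation of the cost ($1\le r<\infty$), the optimal stable measure is unique and uses at most $m$ randomizations. It uses none if the kernel is nonatomic. No transition density or minorization is required. The perturbation cannot be omitted, and a variant of the example showing this refutes a theorem of González-Hernández and Villarreal.

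**Keywords** Markov decision processes · Constraints · Stable measures · Deterministic policies · Prevalence

**Mathematics Subject Classification** 90C40

## 1 Introduction

This paper asks how much randomization is needed to solve an average-cost Markov decision problem with $m$ constraints by a *stable* policy, that is, a stationary policy started from an invariant distribution. The kernel may be singular and the costs may be unbounded.

Optimal stable policies exist under weak assumptions (Hernández-Lerma et al. 2003; Yu 2022). For finite or countable state spaces, under the usual recurrence conditions, $m$ randomizations suffice (Ross 1989; Borkar 1994). In Borel spaces the discounted and absorbing cases are well understood. Extreme occupation measures are deterministic (Piunovskiy and Zhang 2024), and atomless models need no randomization (Feinberg and Piunovskiy 2019; Dufour and Prieto-Rumeau 2025). For the average criterion, results on deterministic stable policies require further recurrence or regularity of the kernel (see Arapostathis and Yüksel 2023). In contracting models without constraints, the optimality equation gives a deterministic optimal policy (see Kara and Yüksel 2023), but that policy need not have an invariant distribution.

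González-Hernández and Villarreal (2009, Theorem 2) asserted that, under the standard existence hypotheses, a nonatomic kernel always admits an optimal stable control mixing $m+1$ deterministic controls. We show that this is false. Our main result, Theorem 1, is that a stronger conclusion is true for *typical* costs in Euclidean models satisfying Hypotheses 1 and 2 below. The essential requirements are a constraint qualification, a closing property and the absence of quick returns. For almost every smooth perturbation of the cost, the optimal stable measure is then unique and uses at most $m$ randomizations, all at atoms of its invariant distribution.

When there are no atoms, we also obtain a result for unperturbed costs (Theorem 2). Under the same hypotheses, deterministic stable policies come arbitrarily close to the optimal value while meeting the constraints exactly. If the performance map is continuous, they attain the whole relative interior of the performance set. The models covered include stable linear systems with compact action sets and degenerate noise. We do not know whether the condition on returns can be dropped, or replaced by mere nonatomicity.

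The closest results on typical costs belong to ergodic optimization, where the dynamics is deterministic. For expanding systems, generic Hölder potentials have optimal measures of zero entropy (Morris 2008), and indeed periodic ones (Contreras 2016). Prevalence was proved for analytic expanding circle maps by Gao et al. (2025), and for shifts of finite type by Hao et al. (2026). Typical *uniqueness* is known in great generality, also with constraints (Morris 2021; Motonaga and Shinoda 2022; Guo and McGoff 2026), so that part of Theorem 1 is not new.

With noise, periodic orbits are not available, and we need a substitute for the approximation lemma of Bressaud and Quas (2007). This is Lemma 3. We bias the actions by a hidden table of random signs, and we restore approximate invariance with Brouwer's theorem. The bias cannot be undone, because the state carries too little information about the table. Sign perturbations of this kind are familiar from lower bounds in statistics (Paninski 2008), and the updating rule we use is a localization scheme in the sense of Chen and Eldan (2022). The random series that defines "almost every" is of the type used by Bochi and Zhang (2016).

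Section 2 fixes the notation. Section 3 contains the hypotheses, the theorems and their proofs. Section 4 gives applications and counterexamples.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm, $B(y,\rho)$ for its closed balls, and $\langle\eta,h\rangle=\int h\,d\eta$. The letter $C$ denotes a finite constant that may change from line to line. For a finite signed measure $\eta$ on a subset of a Euclidean space, let
$$\|\eta\|:=\sup\{\langle\eta,h\rangle:\ |h|\le1,\ \operatorname{Lip}(h)\le1\}.$$
This norm metrizes weak convergence of probability measures.

The model has Borel state and action spaces $\mathbb X\subset\mathbb R^p$ and $\mathbb A\subset\mathbb R^q$. The set $\mathbb K\subset\mathbb X\times\mathbb A$ of admissible pairs is Borel and contains the graph of a measurable map; such a map is called a *selector*. The dynamics is a stochastic kernel $Q$ on $\mathbb X$ given $\mathbb K$. The cost $c:\mathbb K\to[0,\infty)$ and the constraint function $d=(d_1,\dots,d_m):\mathbb K\to\mathbb R^m$ are measurable.

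**Definition 1** A *control* is a stochastic kernel $\varphi$ on $\mathbb A$ given $\mathbb X$ that is concentrated on admissible actions.

(a) It is *$N$-randomized* if $\varphi(\cdot|x)=\sum_{i=1}^N\alpha_i\delta_{f_i(x)}$, with selectors $f_i$ and weights $\alpha_i\ge0$ that do not depend on $x$.

(b) It *uses at most $m$ randomizations* if $\sum_{x}(\#\operatorname{supp}\varphi(\cdot|x)-1)\le m$. It is *deterministic* if this sum is zero.

A control as in (b) is $(m+1)$-randomized. To see this, at each randomizing state divide $[0,1)$ into intervals whose lengths are the probabilities of the actions. There are at most $m$ cut points altogether. The common refinement therefore has at most $m+1$ intervals, and each of them defines a selector and a weight.

For a finite signed measure $\eta$ on $\mathbb K$, let $\hat\eta$ be its marginal on $\mathbb X$, and put
$$\eta Q:=\int Q(\cdot|x,a)\,\eta(dx,da),\qquad \partial\eta:=\hat\eta-\eta Q .$$

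**Definition 2** A probability measure $\mu=\hat\mu\otimes\varphi$ on $\mathbb K$ is *stable* if $\partial\mu=0$ and $\langle\mu,c\rangle<\infty$. The control $\varphi$ is then called stable too. The set of stable measures is denoted by $\mathcal P_s$. We say that $\mu$ uses at most $m$ randomizations, or is deterministic, if $\varphi$ can be chosen with that property.

For $\mu\in\mathcal P_s$, let $\mathrm P_\mu$ be the law of the stationary process $(x_t,a_t)_{t\in\mathbb Z}$ governed by $\varphi$ and $Q$, with $(x_0,a_0)\sim\mu$.

For $1\le r\le\infty$, let $C_b^r$ be the space of functions on $\mathbb R^{p+q}$ whose derivatives of all orders from $0$ to $r$ are bounded and continuous, with its usual topology. A Borel set $\mathcal G\subset C^r_b$ is *prevalent* if there is a random element $\Psi$, with compactly supported law, such that $\mathrm P(\psi+\Psi\in\mathcal G)=1$ for every $\psi\in C_b^r$. This is the meaning of "almost every". Prevalent sets are dense (Hunt et al. 1992).

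## 3 Solution of the control problem

The control problem is to choose a policy and an initial distribution so as to minimize
$$\limsup_{T\to\infty}\frac1T\,\mathrm E\sum_{t<T}c(x_t,a_t),$$
while the corresponding averages of $d_1,\dots,d_m$ do not exceed given numbers $k_1,\dots,k_m$.

Suppose that $c$ is inf-compact, $Q$ is weakly continuous, and the $d_i$ are nonnegative and lower semicontinuous. Then every feasible pair of finite cost is matched or improved by a feasible pair coming from a stable measure (Hernández-Lerma et al. 2003, Lemma 3.5). This remains true after a bounded continuous function $\psi$ is added to $c$. We therefore study the programs
$$V(\psi):=\min\{\langle\mu,c+\psi\rangle:\ \mu\in\mathcal P_s,\ \langle\mu,d_i\rangle\le k_i\ \text{ for } i=1,\dots,m\},\tag{1}$$
and we denote the set of minimizers by $\mathcal M(\psi)$.

**Hypothesis 1**

(a) The sets $\{c\le R\}$ are compact, and $Q$ is weakly continuous.

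(b) The functions $|x|$ and $d_i$ are integrable for every $\mu\in\mathcal P_s$, and $\mu\mapsto\langle\mu,d_i\rangle$ is lower semicontinuous on $\mathcal P_s$.

(c) For some feasible $\mu$, the vector $\langle\mu,d\rangle$ lies in the relative interior of $\mathcal D:=\{\langle\mu',d\rangle:\mu'\in\mathcal P_s\}$.

Part (c) follows from Slater's condition. For $m=0$ it only says that $\mathcal P_s\neq\emptyset$.

Under Hypothesis 1, the feasible measures with $\langle\mu,c\rangle\le R$ form a compact set, by Prokhorov's theorem. Hence $\mathcal M(\psi)$ is nonempty. The function $V$ is concave and is 1-Lipschitz for the uniform norm. Consequently,
$$\psi_j\to\psi\text{ uniformly and }\mu_j\in\mathcal M(\psi_j)\ \Longrightarrow\ \text{a subsequence of }(\mu_j)\text{ converges to a point of }\mathcal M(\psi).\tag{2}$$

**Hypothesis 2** The following hold for every $\mu\in\mathcal P_s$.

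(a) *No quick returns.* For every $L>0$,
$$\lim_{\rho\downarrow0}\mathrm P_\mu\big(\hat\mu(\{x_0\})=0,\ \ |x_{-t}-x_0|\le\rho\ \text{ for some }1\le t\le L\log(1/\rho)\big)=0 .$$

(b) *Closing.* There are $C<\infty$ and $\beta\in(0,1]$ such that, for every probability measure $\tilde\mu\le2\mu$, some $\mu'\in\mathcal P_s$ satisfies
$$\|\mu'-\tilde\mu\|+|\langle\mu'-\tilde\mu,c\rangle|+|\langle\mu'-\tilde\mu,d\rangle|\le C\|\partial\tilde\mu\|^\beta .$$

Lemmas 1 and 2 below give conditions on the data that imply this hypothesis.

**Theorem 1** *Assume Hypotheses 1 and 2. Let $\mathcal G$ be the set of bounded continuous $\psi$ for which* (1) *has exactly one solution and this solution uses at most $m$ randomizations.*

(a) *The set $\mathcal G\cap C^r_b$ is prevalent in $C^r_b$ for every integer $r\ge1$. It is a dense $G_\delta$ in $C_b^r$ for these $r$ and for $r=\infty$.*

(b) *For $\psi\in\mathcal G$, the solution has an $(m+1)$-randomized control and is a convex combination of at most $m+1$ deterministic stable measures. It is deterministic if its marginal on $\mathbb X$ has no atoms, in particular if $Q$ is nonatomic.*

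**Theorem 2** *Assume Hypotheses 1 and 2, and suppose that $\hat\mu$ has no atoms for every $\mu\in\mathcal P_s$.*

(a) *For every $\varepsilon>0$, some deterministic stable measure satisfies all the constraints and has cost at most $V(0)+\varepsilon$.*

(b) *If the map $\mu\mapsto(\langle\mu,c\rangle,\langle\mu,d\rangle)$ is continuous on $\mathcal P_s$, then every point in the relative interior of its range is attained by a deterministic stable measure.*

We first show how to verify the hypotheses.

**Lemma 1** (Contracting models) *Let $\mathbb X$ be closed, $\mathbb A$ compact, $\mathbb K=\mathbb X\times\mathbb A$, and $Q$ weakly continuous. Let $|\cdot|_*$ be a norm on $\mathbb R^p$, with Kantorovich distance $W_*$. Suppose that:*

(i) *there is $\theta<1$ such that $W_*(Q(\cdot|x,a),Q(\cdot|y,a))\le\theta|x-y|_*$ for all $x,y,a$;*

(ii) *for each integer $j\ge1$ there are $\lambda\in[0,1)$ and $b<\infty$ with $\int|y|_*^j\,Q(dy|x,a)\le\lambda|x|_*^j+b$ on $\mathbb K$;*

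(iii) *each $f\in\{c,d_1,\dots,d_m\}$ is continuous, and $|f(x,a)-f(y,a)|\le C(1+|x|+|y|)^C|x-y|$.*

*Then Hypotheses* 1(b) *and* 2(b) *hold, and the map in Theorem* 2(b) *is continuous.*

*Proof* Let $\mu\in\mathcal P_s$. Invariance, (ii) and Jensen's inequality give
$$\int\min\{|x|_*^j,R\}\,d\hat\mu\le\int\min\Big\{\lambda^t|x|_*^j+\frac b{1-\lambda},R\Big\}\,d\hat\mu .$$
Letting $t\to\infty$ and then $R\to\infty$ shows that each moment is bounded uniformly on $\mathcal P_s$. Since $c$ and $d$ are continuous and grow polynomially, this proves Hypothesis 1(b) and the continuity assertion.

Now let $\tilde\mu\le2\mu$, and take a random pair $(y_0,a)\sim\tilde\mu$. By the gluing lemma, we can construct $y_1,y_2,\dots$ so that $y_{t+1}$ has law $\operatorname{law}(y_t,a)Q$ and is optimally coupled with $y_t$. By (i) and Kantorovich duality,
$$\mathrm E|y_{t+2}-y_{t+1}|_*\le\theta\,\mathrm E|y_{t+1}-y_t|_* .$$
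Thus $y_t\to y_\infty$ in $L^1$. By (ii), each moment of $y_t$ is bounded uniformly in $t\le\infty$ and in $\tilde\mu$. The law $\mu'$ of $(y_\infty,a)$ is stable, by weak continuity.

If $h$ is 1-Lipschitz on $\mathbb R^p$ and $h(0)=0$, truncating $h$ at a level $R\ge1$ gives $\langle\partial\tilde\mu,h\rangle\le R\|\partial\tilde\mu\|+C/R$. Hence
$$\|\mu'-\tilde\mu\|\le\mathrm E|y_\infty-y_0|\le C\,\mathrm E|y_1-y_0|_*\le C\|\partial\tilde\mu\|^{1/2}.$$
By (iii) and the Cauchy–Schwarz inequality, $|\langle\mu'-\tilde\mu,f\rangle|\le C(\mathrm E|y_\infty-y_0|)^{1/2}$. So Hypothesis 2(b) holds with $\beta=1/4$. □

**Lemma 2** (Diffuse kernels) *Hypothesis* 2(a) *holds if there is a countable set $\mathbb X_0$ such that, for every $(x,a)\in\mathbb K$,*
$$\lim_{\rho\downarrow0}Q(B(y,\rho)|x,a)\log(1/\rho)=0\quad\text{for }Q(\cdot|x,a)\text{-almost every }y\notin\mathbb X_0.\tag{3}$$
*Condition* (3) *holds if each $Q(\cdot|x,a)$ vanishes on the Borel subsets of $\mathbb X\setminus\mathbb X_0$ of Hausdorff dimension zero.*

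*Proof* Fix $\tau>0$, and condition on the process up to $(x_{-1},a_{-1})$. Call a ball *light* if its $Q(\cdot|x_{-1},a_{-1})$-mass is at most $\tau/\log(1/\rho)$. Consider the balls $B(x_{-t},\rho)$ with $1\le t\le L\log(1/\rho)$. The point $x_0$ falls in a light one with probability at most $L\tau$. If it falls in one that is not light, then
$$Q(B(x_0,2\rho)|x_{-1},a_{-1})\log(1/\rho)>\tau .$$
By (3), the probability that this happens with $x_0\notin\mathbb X_0$ tends to zero. The points of $\mathbb X_0$ that are not atoms of $\hat\mu$ form a null set. As $\tau$ is arbitrary, Hypothesis 2(a) follows.

By the Vitali covering lemma, the set where the upper limit in (3) exceeds $\tau$ has finite Hausdorff measure for the gauge $1/\log(1/\rho)$. It therefore has dimension zero, which proves the last assertion. □

We turn to the proof of Theorem 1. Fix a smooth function $\chi:\mathbb R^p\to[0,1]$, supported in $(-1,1)^p$, whose integer translates sum to one. Put
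$$\chi_{n,w}(x):=\chi(2^nx-w),\qquad g_0:=1,\qquad g_l(a):=\tfrac12+\tfrac1\pi\arctan a^{l}\quad(1\le l\le q),$$
where $a^l$ is the $l$th coordinate of $a$. Our test functions at level $n$ are
$$\mathcal E_n:=\{\chi_{n,w}(x)g_l(a):\ w\in\mathbb Z^p,\ |w|\le n2^n,\ 0\le l\le q\}.$$
They take values in $[0,1]$, and $\#\mathcal E_n\le Cn^p2^{pn}$.

A *variation* of $\mu\in\mathcal P_s$ is a signed measure $\eta$ with $-\mu\le\eta\le\mu$ and $\eta(\mathbb K)=0$. Its *error* is
$$\operatorname{err}(\eta):=\|\partial\eta\|+|\langle\eta,d\rangle| .$$
The next lemma is the main step. Randomization away from atoms yields variations whose error is smaller than any prescribed power of their size.

**Lemma 3** *Assume Hypotheses* 1(b) *and* 2(a). *Let $\mu=\nu\otimes\varphi\in\mathcal P_s$. Suppose that $\varphi(\cdot|x)$ is not a Dirac measure for $x$ in a set of positive $\nu$-measure that contains no atom of $\nu$. Then there are $\kappa>0$ and $C<\infty$ with the following property. For every integer $M\ge1$ and all sufficiently large $n$, there are a variation $\eta$ of $\mu$ and a function $e\in\mathcal E_n$ such that*
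$$\operatorname{err}(\eta)\le C2^{-Mn},\qquad\langle\eta,e\rangle\ge\kappa/\#\mathcal E_n .$$

*Proof* For $g\in\{g_1,\dots,g_q\}$, put
$$\bar g(x):=\int g(a)\,\varphi(da|x),\qquad\sigma(x,a):=g(a)-\bar g(x),\qquad v(x):=\int\sigma(x,a)^2\varphi(da|x).$$
Then $|\sigma|\le1$ and $v\le1$. Since $(g_1,\dots,g_q)$ is injective, we can choose $g$ so that
$$D:=2^{-p-1}\int_{\{x:\,\nu(\{x\})=0\}}v\,d\nu>0 .$$
Fix $M$, and let $T=Ln$. The integer $L$ will be chosen in Step 5, independently of $n$. Consider the path $(x_0,a_0,\dots,x_T)$ under $\mathrm P_\mu$. Write $\sigma_t:=\sigma(x_t,a_t)$, and let $\mathcal F_t$ be generated by $(x_0,a_0,\dots,x_t)$.

*Step 1: fresh times.* Divide $\{w\in\mathbb Z^p:|w|\le n2^n\}$ into its $2^p$ residue classes modulo 2. Within a class $W$, the boxes $B_w:=2^{-n}(w+[-1,1)^p)$ are disjoint, and $B_w$ contains the support of $\chi_{n,w}$. Put $u:=\sum_{w\in W}\chi_{n,w}$.

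Call $t\in\{0,\dots,T-1\}$ *fresh* if $x_t$ lies in a box $B_w$, $w\in W$, that contains none of $x_0,\dots,x_{t-1}$. In that case write $w_t:=w$. The indices $w_t$ at different fresh times are distinct.

The functions $u$ of the $2^p$ classes sum to one on $\{|x|\le n-1\}$. If $u(x_t)>0$ and $t$ is not fresh, then $x_t$ is within $2^{1-n}$ of one of its last $Ln$ predecessors. By stationarity and Hypothesis 2(a), the sum over all classes of $\mathrm E[u(x_t)v(x_t);\,t\text{ fresh}]$ is thus at least $2^{p+1}D-o(1)$, uniformly in $t<T$. For large $n$ we may therefore fix a class $W$ with
$$\mathrm E\sum_{t\text{ fresh}}u(x_t)v(x_t)\ge DT.\tag{4}$$

*Step 2: a hidden table of signs.* Partition $\mathbb R^p$ into the half-open dyadic cubes of side $2^{-Mn}$ contained in $[-2^{Mn},2^{Mn})^p$, together with one outer cell. Let $\mathcal J$ be the family of cells of positive $\nu$-measure, and let $J(x)$ be the cell containing $x$. Then $\log\#\mathcal J\le CMn$.

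Let $\mathbb S:=\{-1,1\}^W$. Let $\Gamma$ be the polytope of probability measures on $\mathbb S\times\mathcal J$ whose first marginal is uniform and whose second marginal is $(\nu(J))_{J\in\mathcal J}$. Given $\gamma\in\Gamma$, define random probability vectors $\lambda_t$ on $\mathbb S$ as follows. Start with $\lambda_0:=\gamma(\cdot\,|J(x_0))$. If $t$ is not fresh, put $\lambda_{t+1}:=\lambda_t$. If $t$ is fresh, put
$$\alpha_t:=\sum_s\lambda_t(s)s_{w_t},\qquad\lambda_{t+1}(s):=\lambda_t(s)\Big[1+\tfrac12(s_{w_t}-\alpha_t)\sigma_t\Big].\tag{5}$$
The bracket is nonnegative and has $\lambda_t$-mean one, so $\lambda_{t+1}$ is a probability vector. Since $\mathrm E[\sigma_t|\mathcal F_t]=0$, each sequence $\lambda_t(s)$ is a martingale.

Given the whole path, draw $S\in\mathbb S$ with law $\lambda_T$. This leaves the law of the path unchanged. By the martingale property, $\lambda_t$ is the conditional law of $S$ given $\mathcal F_t$. In particular $(S,J(x_0))\sim\gamma$, and $S$ is uniform. Hence the law of $(S,J(x_T))$ also belongs to $\Gamma$, and it depends polynomially on $\gamma$. By Brouwer's theorem we can choose $\gamma$ so that
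$$(S,J(x_T))\ \text{ and }\ (S,J(x_0))\ \text{ have the same law.}\tag{6}$$

We record two more facts. Since $\lambda_{t+1}$ does not depend on $x_{t+1}$, the law of $x_{t+1}$ given $(S,\mathcal F_t,a_t)$ is still $Q(\cdot|x_t,a_t)$. Also, by (5),
$$\mathrm E[\sigma_t|S,\mathcal F_t]=\begin{cases}\frac12(S_{w_t}-\alpha_t)\,v(x_t)&\text{if }t\text{ is fresh},\\ 0&\text{otherwise.}\end{cases}\tag{7}$$

*Step 3: the variations.* Let $\mu_s$ be the average over $t<T$ of the laws of $(x_t,a_t)$ given $S=s$. Then $\mathrm E\mu_S=\mu$. Define
$$Y:=\big(\lfloor2^{Mn}\langle\mu_S,d_i\rangle\rfloor\big)_{i\le m},\qquad b_w:=\mathrm E[S_w|Y],\qquad\eta_w:=\tfrac12\,\mathrm E[(S_w-b_w)\mu_S].$$
Each $\eta_w$ is a variation of $\mu$. Since $S_w-b_w$ is orthogonal to every function of $Y$,
$$|\langle\eta_w,d_i\rangle|=\tfrac12\big|\mathrm E[(S_w-b_w)(\langle\mu_S,d_i\rangle-2^{-Mn}Y_i)]\big|\le2^{-Mn}.$$
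The transitions given $S$ are governed by $Q$, so the sum defining $\partial\eta_w$ telescopes:
$$\partial\eta_w=\frac1{2T}\,\mathrm E[(S_w-b_w)(\delta_{x_0}-\delta_{x_T})].$$
As $b_w$ is a function of $S$, (6) shows that $\partial\eta_w$ gives total mass zero to every cell. Its total variation measure is at most $2\nu$, and the outer cell has $\nu$-measure at most $2^{-Mn}\int|x|\,d\nu$. Hence
$$\operatorname{err}(\eta_w)\le C2^{-Mn}\quad\text{for all }w\in W.\tag{8}$$

*Step 4: the signs are hard to predict.* We claim that
$$\mathrm E\sum_{t\text{ fresh}}\alpha_t^2\le C_1Mn,\qquad\mathrm E\sum_{t\text{ fresh}}b_{w_t}^2\le C_1Mn,\tag{9}$$
where $C_1$ depends only on $p$, $\mu$ and $d$. These are versions of the level-one inequality for Boolean functions (see O'Donnell 2014). We prove them directly.

Let $Z:=\sum_{t\text{ fresh}}(\alpha_tS_{w_t}-\alpha_t^2/2)$. We have $\nu(J(x_0))\lambda_0(s)\le1/\#\mathbb S$. For a fixed path the indices $w_t$ are distinct, so the uniform average over $s$ factorizes. Using (5), we get
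$$\mathrm E\big[\nu(J(x_0))e^Z\big]\le\mathrm E\prod_{t\text{ fresh}}e^{-\alpha_t^2/2}\Big[\cosh\alpha_t+\tfrac12\sigma_t(\sinh\alpha_t-\alpha_t\cosh\alpha_t)\Big].$$
Each factor is nonnegative, and its conditional mean given $\mathcal F_t$ is $e^{-\alpha_t^2/2}\cosh\alpha_t\le1$. So the right side is at most one. Jensen's inequality gives
$$\mathrm EZ\le\mathrm E\log\frac1{\nu(J(x_0))}\le\log\#\mathcal J .$$
At a fresh time $\mathrm E[S_{w_t}|\mathcal F_t]=\alpha_t$, so $\mathrm EZ=\frac12\mathrm E\sum_{t\text{ fresh}}\alpha_t^2$. This proves the first bound.

On an event $\{Y=y\}$ of positive probability, the $b_w$ are constants. Since $S$ is uniform,
$$\sum_wb_w^2\le\log\mathrm E\big[e^{\sum_wb_wS_w}\,\big|\,Y=y\big]\le\log\frac1{\mathrm P(Y=y)}+\frac12\sum_wb_w^2 .$$
Thus $\mathrm E\sum_wb_w^2$ is at most twice the entropy of $Y$. Comparison with the weights $\frac13(1+|j|)^{-2}$, $j\in\mathbb Z$, bounds the entropy of $Y_i$ by $\log3+2\log(1+\mathrm E|Y_i|)$. Moreover $\mathrm E|Y_i|\le2^{Mn}\langle\mu,|d_i|\rangle+1$. The second bound follows, because the $w_t$ are distinct.

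*Step 5: the bias is visible.* By (7) and the disjointness of the boxes,
$$\sum_{w\in W}\langle\eta_w,\chi_{n,w}\sigma\rangle=\frac1{4T}\,\mathrm E\sum_{t\text{ fresh}}(S_{w_t}-b_{w_t})(S_{w_t}-\alpha_t)\,u(x_t)v(x_t).$$
The product of the first two factors is at least $1-|b_{w_t}|-|\alpha_t|$. By (4), (9) and the Cauchy–Schwarz inequality, the right side is at least $\frac14\big(D-2\sqrt{C_1M/L}\big)$. Choose $L\ge16C_1M/D^2$. The bound is then at least $D/8$.

Take a Lipschitz function $g^*:\mathbb R^p\to[0,1]$, independent of $n$, with $\int|\bar g-g^*|\,d\nu\le D/32$. Put $g^*_w:=g^*(2^{-n}w)$. For large $n$,
$$\sum_{w\in W}\int\chi_{n,w}\,|\bar g-g^*_w|\,d\nu\le D/16 .$$
Since $-\mu\le\eta_w\le\mu$, it follows that $\sum_w\langle\eta_w,\chi_{n,w}(g-g^*_w)\rangle\ge D/16$. Therefore
$$\sum_{w\in W}\big(|\langle\eta_w,\chi_{n,w}g\rangle|+|\langle\eta_w,\chi_{n,w}\rangle|\big)\ge D/16 .$$
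This sum has at most $\#\mathcal E_n$ terms. Take a largest term, and change the sign of $\eta_w$ if necessary. Together with (8), this proves the lemma with $\kappa=D/16$. □

Variations of an optimal measure are controlled by the second differences
$$\Delta(\psi,f):=2V(\psi)-V(\psi+f)-V(\psi-f)\ge0 .$$

**Lemma 4** *Assume Hypotheses* 1 *and* 2(b). *Let $\psi\in C^1_b$ and $\mu\in\mathcal M(\psi)$. There are $C<\infty$ and $\beta>0$ such that*
$$2\langle\eta,f\rangle\le\Delta(\psi,f)+C\operatorname{err}(\eta)^\beta$$
*whenever $\eta$ is a variation of $\mu$ with $\operatorname{err}(\eta)\le1$, and $|f|\le1$, $\operatorname{Lip}(f)\le1$.*

*Proof* Let $\beta$ be given by Hypothesis 2(b), and put $\delta:=\operatorname{err}(\eta)^\beta$. That hypothesis gives $\mu'\in\mathcal P_s$ within $C\delta$ of $\mu+\eta$, both in norm and in the integrals of $c$ and $d$. The vector $y:=\langle\mu',d\rangle$ violates the constraints by at most $C\delta$. We next restore feasibility.

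Hoffman's (1952) bound says that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So there is $y'\le k$ in the affine hull of $\mathcal D$ with $|y'-y|\le C\delta$. Let $y_0\le k$ be a relative interior point of $\mathcal D$. There are $\rho>0$ and finitely many fixed stable measures whose convex combinations realize every point of that affine hull within distance $\rho$ of $y_0$.

If $y'=y$, put $\mu'':=\mu'$. Otherwise let $t:=|y'-y|/\rho$, and choose such a combination $\mu_1$ with $\langle\mu_1,d\rangle=y_0+(y'-y)/t$. Then $\mu'':=(\mu'+t\mu_1)/(1+t)$ satisfies
$$\langle\mu'',d\rangle=\frac{y'+ty_0}{1+t}\le k .$$
Since $t\le C\delta$, the feasible measure $\mu''$ is still within $C\delta$ of $\mu+\eta$, in norm and in the integral of $c$. The same argument applies to $-\eta$. Hence
$$V(\psi-f)\le\langle\mu+\eta,c+\psi-f\rangle+C\delta,\qquad V(\psi+f)\le\langle\mu-\eta,c+\psi+f\rangle+C\delta .$$
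Adding these inequalities proves the lemma. □

Fix an integer $r\ge1$, and put $\varepsilon_n:=2^{-(r+1)n}$ and $t_n:=2^{-(2p+r+2)n}$. Choose smooth functions $h_j$, with $C^r_b$-norm at most $2^{-j}$, that separate finite measures on $\mathbb R^{p+q}$. Let
$$\Psi:=\sum_{n\ge1}\varepsilon_n\sum_{e\in\mathcal E_n}z_{n,e}\,e+\sum_{j\ge1}z_jh_j ,$$
where all the coefficients $z$ are independent and uniform on $[0,1]$. The supports of the members of $\mathcal E_n$ have bounded overlap, so the $n$th term has $C_b^r$-norm at most $C2^{-n}$. Thus $\Psi$ is a continuous function of its coefficients, and its law has compact support in $C^r_b$.

**Lemma 5** *Assume Hypothesis* 1, *and let $\psi\in C^r_b$. Almost surely, $\mathcal M(\psi+\Psi)$ is a singleton and*
$$\lim_{n\to\infty}\frac{\#\mathcal E_n}{t_n}\max_{e\in\mathcal E_n}\Delta(\psi+\Psi,t_ne)=0.\tag{10}$$

*Proof* With the other coefficients fixed, $V(\psi+\Psi)$ is concave in $z_j$, and hence differentiable at almost every $z_j$. At such a point, $\langle\mu,h_j\rangle$ equals the derivative for every minimizer $\mu$. This gives uniqueness.

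Next let $e\in\mathcal E_n$, and fix all coefficients except $z_{n,e}$. Let $F(z)$ be the value of $V$ when the coefficient $\varepsilon_nz_{n,e}$ is replaced by $z\in\mathbb R$. The function $F$ is concave, with $0\le F'\le1$. Therefore
$$\int_0^{\varepsilon_n}\big[2F(z)-F(z+t)-F(z-t)\big]dz=\int_0^t\!\!\int_0^{\varepsilon_n}\big[F'(z-s)-F'(z+s)\big]dz\,ds\le\int_0^t2s\,ds=t^2 .$$
So $\mathrm E\Delta(\psi+\Psi,t_ne)\le t_n^2/\varepsilon_n$. The $n$th term of the sequence in (10) thus has mean at most
$$(\#\mathcal E_n)^2t_n/\varepsilon_n\le Cn^{2p}2^{-n}.$$
These bounds are summable, which proves (10). □

Atoms are handled by splitting into excursions, as in the countable case (compare Borkar 1994).

**Lemma 6** *Assume Hypothesis* 1. *Let $\mu=\nu\otimes\varphi$ be the only element of $\mathcal M(\psi)$. Suppose that $\varphi(\cdot|x)$ is a Dirac measure for $\nu$-almost every $x$ that is not an atom of $\nu$. Then $\mu$ uses at most $m$ randomizations and is a convex combination of at most $m+1$ deterministic stable measures.*

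*Proof* Let $\mathcal L$ be the space of signed measures $\eta$ with $\partial\eta=0$ and a bounded density with respect to $\mu$. Suppose that $\eta\in\mathcal L$ satisfies $\eta(\mathbb K)=0$ and $\langle\eta,d\rangle=0$. For small $\varepsilon$, both measures $\mu\pm\varepsilon\eta$ are feasible, and so both are optimal. Hence $\eta=0$. It follows that $\dim\mathcal L\le m+1$.

Let $y$ be an atom of $\nu$, and let $A\subset\mathbb A$ be Borel. For a measure $\zeta$ on $\mathbb K$, put $\mathcal N\zeta:=(\zeta Q)|_{\mathbb X\setminus\{y\}}\otimes\varphi$. The measure $\zeta_0:=\mu|_{\{y\}\times A}$ satisfies $\zeta_0\le\mu-\mathcal N\mu$, so
$$\zeta_{y,A}:=\sum_{t\ge0}\mathcal N^t\zeta_0\le\mu .$$
Since $\zeta_{y,A}=\zeta_0+\mathcal N\zeta_{y,A}$, the signed measure $\partial\zeta_{y,A}$ is concentrated at $y$. Its total mass is zero, so it vanishes. Thus $\zeta_{y,A}\in\mathcal L$. This measure equals $\zeta_0$ over $y$, and it has control $\varphi$ elsewhere.

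Take finitely many distinct atoms $y_i$. For each $i$, take a partition $A_{i,0},\dots,A_{i,n_i}$ of $\mathbb A$ into sets of positive $\varphi(\cdot|y_i)$-measure. For $l\ge1$, consider the functional
$$\eta\mapsto\frac{\eta(\{y_i\}\times A_{i,l})}{\mu(\{y_i\}\times A_{i,l})}-\frac{\eta(\{y_i\}\times A_{i,0})}{\mu(\{y_i\}\times A_{i,0})}.$$
It equals one at $\zeta_{y_i,A_{i,l}}$. It vanishes at $\mu$ and at the other measures $\zeta_{y_j,A_{j,l'}}$ with $l'\ge1$. These measures and $\mu$ are therefore linearly independent, and $\sum_in_i\le m$. After a change on a null set, $\varphi$ uses at most $m$ randomizations.

The probability measures in $\mathcal L$ form a compact convex subset of $\mathcal P_s$ of dimension at most $m$. Each of them is deterministic outside the finitely many states where $\varphi$ randomizes. If one of them randomizes at an atom, the excursion construction, applied to that measure, splits it into two nonproportional positive members of $\mathcal L$. So the extreme points of this set are deterministic. The theorems of Minkowski and Carathéodory complete the proof. □

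*End of the proof of Theorem 1* Fix $\psi\in C^r_b$ and an outcome of $\Psi$ for which the conclusions of Lemma 5 hold. Let $\mu$ be the element of $\mathcal M(\psi+\Psi)$, and suppose that it satisfies the assumption of Lemma 3. Let $\beta$ be given by Lemma 4, and choose $M>(3p+r+2)/\beta$. For large $n$, take $\eta$ and $e$ from Lemma 3 and apply Lemma 4 with $f=t_ne$. This gives
$$2\kappa\le\frac{\#\mathcal E_n}{t_n}\Delta(\psi+\Psi,t_ne)+C\,\frac{\#\mathcal E_n}{t_n}\,2^{-\beta Mn}.$$
Both terms on the right tend to zero, which is a contradiction. Hence Lemma 6 applies, and $\psi+\Psi\in\mathcal G$ almost surely.

We now show that $\mathcal G$ is a $G_\delta$. Put
$$R(\mu):=\inf\int\min\{1,\operatorname{dist}(x,F)\}\sum_{l=1}^q(g_l(a)-f_l(x))^2\,\mu(dx,da).$$
The infimum is over sets $F\subset\mathbb R^p$ with at most $m$ points and over bounded continuous functions $f_l$; here $\operatorname{dist}(x,\emptyset)=\infty$. The functional $R$ is upper semicontinuous.

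We claim that $R(\mu)=0$ exactly when the control of $\mu$ is almost everywhere deterministic outside some set of at most $m$ points. If the control has this property, approximate the conditional means of the $g_l$ by continuous functions. Conversely, take a minimizing sequence of sets $F$, and pass to a subsequence in which each point converges or tends to infinity. Fatou's lemma shows that the conditional variances of the $g_l$ vanish almost everywhere outside the limit points.

By Lemma 6, therefore, $\mathcal G=\bigcap_j\mathcal O_j$, where
$$\mathcal O_j:=\{\psi:\ \|\mu-\mu'\|+R(\mu)<1/j\ \text{ for all }\mu,\mu'\in\mathcal M(\psi)\}.$$
By (2), each $\mathcal O_j$ is open for the uniform norm. For finite $r$, the set $\mathcal G\cap C_b^r$ is thus a prevalent $G_\delta$, and hence dense.

Let $\psi\in C_b^\infty$, and let $r$ be finite. There is $f$ of arbitrarily small $C^r_b$-norm with $\psi+f\in\mathcal O_j$. A sufficiently fine mollification of $f$ belongs to $C_b^\infty$, has no larger $C^r_b$-norm, and keeps the sum in $\mathcal O_j$. So $\mathcal O_j\cap C_b^\infty$ is dense in $C_b^\infty$, and Baire's theorem completes (a).

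Part (b) follows from Lemma 6 and the observation after Definition 1. If $Q$ is nonatomic, then so is $\hat\mu=\mu Q$. □

*Proof of Theorem 2* For (a), take $\psi\in\mathcal G$ with $|\psi|\le\varepsilon/2$. The element of $\mathcal M(\psi)$ is feasible and deterministic, and its cost is at most $V(0)+\varepsilon$.

For (b), prescribe the given point by $2m+2$ inequality constraints, with constraint functions $\pm c$ and $\pm d_i$. Continuity gives Hypothesis 1(b) for the new problem, and the choice of the point gives Hypothesis 1(c). The other hypotheses are unaffected. By Theorem 1, the new feasible set contains a deterministic measure. □

## 4 Examples

**Linear systems with degenerate or discrete noise** Let $\mathbb X=\mathbb R^p$, let $\mathbb A$ be compact with all actions admissible, and let
$$x_{t+1}=Hx_t+b(a_t)+\xi_t .$$
Here $H$ has spectral radius less than one, $b$ is continuous, and the $\xi_t$ are independent and identically distributed with moments of all orders. Let $c$ and the $d_i$ be nonnegative polynomials in $x$ with coefficients continuous in $a$. Assume that $c$ is inf-compact and that Slater's condition holds.

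In a suitable norm, $|Hx|_*\le\theta|x|_*$ with $0<\theta<1$. The inequality $(\theta s+t)^j\le\theta s^j+(1-\theta)^{1-j}t^j$, for $s,t\ge0$, shows that Lemma 1 applies. Hypothesis 2(a) holds, and invariant distributions have no atoms, in each of the following cases.

(i) *Some linear functional of $\xi_0$ has a density.* Then $Q$ vanishes on sets of Hausdorff dimension zero, and Lemma 2 applies. Gaussian noise of rank one is enough.

(ii) *One coordinate is an exogenous autoregression* $y_{t+1}=\vartheta y_t+\omega_t$, where $0<\vartheta<1$ and $\omega_0$ is bounded and not constant.

To verify (ii), choose $\delta>0$ with $\tau:=\sup_z\mathrm P(|\omega_0-z|\le\delta)<1$. Choose $\ell$ with $\sum_{i\ge1}\vartheta^{\ell i}\sup|\omega_0|\le\delta/2$. The stationary law of $y_t$ is that of $\sum_{j\ge0}\vartheta^j\omega_j$. Condition on the $\omega_j$ whose indices are not multiples of $\ell$. If the sum is within $\vartheta^{\ell n}\delta/2$ of a given point, then each $\omega_{\ell i}$ with $i\le n$ is within $\delta$ of a value determined by the earlier ones. This has probability at most $\tau^{n+1}$.

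Intervals of length $\rho$ therefore have stationary mass at most $C\rho^\gamma$, for some $\gamma>0$. Now $y_0-y_{-t}$ is the sum of $(\vartheta^t-1)y_{-t}$ and an independent variable. So $\mathrm P(|y_0-y_{-t}|\le\rho)\le C\rho^\gamma$ for all $t\ge1$, and a union bound gives Hypothesis 2(a).

In both cases Theorem 2 holds, and the typical optimal stable policy is deterministic, whatever the number of constraints. In case (ii), every transition probability may have finite support.

**An example in which every optimal stable policy randomizes** This is a stochastic counterpart of the uniquely ergodic systems of positive entropy of Hahn and Katznelson (1967).

Fix $m\ge0$, and let $N=m+2$ and $\mathbb A=\{0,\dots,N-1\}$. A state is a pair $x=(y,u)\in\mathbb A^{\mathbb N}\times\{0,1\}^{\mathbb N}$, and all actions are admissible. Under action $a$, the next state is given by
$$y'=(a,y_1,y_2,\dots),\qquad u'_{2j}=u_j,\qquad u'_{2j-1}=\xi_j\quad(j\ge1),$$
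where the $\xi_j$ are new independent fair bits. Identify $x$ with the point $(\sum_jy_jB^{-j},\sum_ju_jB^{-j})\in\mathbb R^2$, where $B=4N$. Then $\mathbb X$ is compact.

If two sequences $u$ first differ at place $j$, their images in $\mathbb R$ are at least $B^{-j}/2$ apart. After one step with the same noise, they are at most $2B^{-2j}$ apart. The first coordinate contracts by $1/B$. So condition (i) of Lemma 1 holds with $\theta=1/2$. A ball of radius less than $B^{-2j}/4$ has transition probability at most $2^{-j}$, so (3) holds with $\mathbb X_0=\emptyset$.

The new state determines the preceding pair $(x,a)$ through a continuous map $\Pi:\mathbb X\to\mathbb K$. Let $U:\mathbb X\to\mathbb X$ be the state component of $\Pi$. Enumerate as $f_1,f_2,\dots$ the functions
$$(x,a)\mapsto\mathbf 1_E(x)\big(\tfrac1N-\mathbf 1_{\{a=i\}}\big),\qquad E\text{ open and closed},\ i\in\mathbb A .$$
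Put $\lambda:=1/(4N^2)$ and $\Lambda:=(1-e^{-\lambda^2})^{-1}$. Let $\mathbb Y$ be the closed set of states $x$ such that
$$\sum_{t=0}^{n-1}f_j(\Pi U^tx)\le2\lambda n+\lambda^{-1}\log(2^j\Lambda)\quad\text{for all }j,n\ge1.\tag{11}$$

*Some stable measure has $\hat\mu(\mathbb Y)=1$.* We use exponential weights (see Cesa-Bianchi and Lugosi 2006). Start anywhere, and put
$$R_j(0):=2^{-j},\qquad R_j(t+1):=e^{-\lambda^2}R_j(t)\big(1+\lambda f_j(x_t,a_t)\big)+2^{-j}.$$
Let $a_t$ be the smallest action with $\sum_jR_j(t)f_j(x_t,a_t)\le0$. Such an action exists because $\sum_af_j(x,a)=0$. By induction, $\sum_jR_j(t)\le\Lambda$. Since $\log(1+\lambda f_j)\ge\lambda f_j-\lambda^2$, for $t\ge n$ we have
$$\Lambda\ge R_j(t)\ge2^{-j}\exp\Big(\lambda\sum_{s=t-n}^{t-1}f_j(x_s,a_s)-2\lambda^2n\Big).$$
Thus $x_t$ satisfies the inequality in (11) with indices $(j,n)$ whenever $t\ge n$. Any weak limit of the expected empirical measures is stable and has $\hat\mu(\mathbb Y)=1$.

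*Every such measure uses all $N$ actions with positive probability on a set of states of measure at least $1/2$.* Let $\mu=\nu\otimes\varphi$ be stable with $\nu(\mathbb Y)=1$. Then $\Pi$ maps $\nu$ to $\mu$, and $U$ preserves $\nu$. Integrating (11), dividing by $n$ and letting $n\to\infty$, we get
$$\int_E\big(\tfrac1N-\varphi(\{i\}|x)\big)\,\nu(dx)\le2\lambda .$$
By approximation, this holds for every Borel set $E$. Taking $E=\{x:\varphi(\{i\}|x)=0\}$ gives $\nu(E)\le1/(2N)$. The assertion follows by summing over $i$.

Now let $c\ge0$ be a smooth function of $x\in\mathbb R^2$ whose zero set is $\mathbb Y$. Take $d_i=0$ and $k_i=1$. Hypotheses 1 and 2 hold, and the optimal stable measures are exactly those with $\hat\mu(\mathbb Y)=1$. None of them has an $(m+1)$-randomized control. So Theorem 1 cannot hold for all smooth costs, and Theorem 2(b) cannot be extended to boundary points.

**An example without stable $(m+1)$-randomized controls** Take an optimal stable measure $\mu^*$ in the preceding example. Let $\mathbb K^*$ be its support, and let $\mathbb X^*\subset\mathbb Y$ be the projection of $\mathbb K^*$. The set of pairs with $Q(\mathbb X^*|x,a)=1$ is closed and has full $\mu^*$-measure, so it contains $\mathbb K^*$. We may therefore restrict the model to the states $\mathbb X^*$ and the admissible pairs $\mathbb K^*$. The smallest admissible action defines a selector.

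The restricted model is compact, has zero costs, and has a weakly continuous nonatomic kernel. It satisfies Hypotheses 1 and 2 of González-Hernández and Villarreal (2009). Yet no $(m+1)$-randomized control has an invariant probability measure. Nor does it have a nonzero invariant signed measure, since the total variation of such a measure would be invariant. This contradicts Theorem 2 of that paper.

The gap lies in the passage from its Lemmas 2 and 3 to its Lemma 4. The two controls constructed in its Lemma 2 differ at a single state. That state has measure zero, so they define the same stable measure, and nothing follows about the extreme points of the set of measures.

**The need for Hypotheses 1(c) and 2(b)** In the second example, impose the single constraint $\langle\mu,c\rangle\le0$. All hypotheses except 1(c) hold, and every feasible measure randomizes on an uncountable set of states. Hence $\mathcal G$ is empty.

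For the closing property, take two copies $\mathbb X\times\{0,1\}$ of the same system, with no constraints. The first component moves as before. The second component jumps from $0$ to $1$ with probability $\min\{1,\operatorname{dist}(x,\mathbb Y)\}$, and it never leaves $1$. Let the cost be the second component. Hypotheses 1 and 2(a) hold.

A stable measure sends no mass from copy $0$ to copy $1$. So its restriction to copy $0$, if nonzero, is a multiple of a stable measure carried by $\mathbb Y$. When $\sup|\psi|<1/2$, every minimizer charges copy $0$, and hence randomizes. Thus $\mathcal G$ misses a whole neighbourhood of zero. In this model the optimal value is $0$, while every deterministic stable policy has cost $1$.

## References

Arapostathis A, Yüksel S (2023) Convex analytic method revisited: further optimality results and performance of deterministic policies in average cost stochastic control. J Math Anal Appl 517:126567

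Bochi J, Zhang Y (2016) Ergodic optimization of prevalent super-continuous functions. Int Math Res Not 2016(19):5988–6017

Borkar VS (1994) Ergodic control of Markov chains with constraints—the general case. SIAM J Control Optim 32:176–186

Bressaud X, Quas A (2007) Rate of approximation of minimizing measures. Nonlinearity 20:845–853

Cesa-Bianchi N, Lugosi G (2006) Prediction, learning, and games. Cambridge University Press, Cambridge

Chen Y, Eldan R (2022) Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163

Contreras G (2016) Ground states are generically a periodic orbit. Invent Math 205:383–412

Dufour F, Prieto-Rumeau T (2025) On the Feinberg–Piunovskiy theorem and its extension to chattering policies. arXiv:2510.04808

Feinberg EA, Piunovskiy AB (2019) Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. SIAM J Control Optim 57:163–191

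Gao R, Shen W, Zhang R (2025) Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949

González-Hernández J, Villarreal CE (2009) Optimal policies for constrained average-cost Markov decision processes. Top, DOI 10.1007/s11750-009-0110-7

Guo S, McGoff K (2026) Ergodic optimization with linear constraints. arXiv:2608.02435

Hahn F, Katznelson Y (1967) On the entropy of uniquely ergodic transformations. Trans Am Math Soc 126:335–360

Hao Z, Koval I, Li Z (2026) Prevalence of the periodicity of maximizing measures. arXiv:2611.34744

Hernández-Lerma O, González-Hernández J, López-Martínez RR (2003) Constrained average cost Markov control processes in Borel spaces. SIAM J Control Optim 42:442–468

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49:263–265

Hunt BR, Sauer T, Yorke JA (1992) Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull Am Math Soc 27:217–238

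Kara AD, Yüksel S (2023) Approximations and learning for continuous state and action MDPs under average cost criteria. arXiv:2308.07591

Morris ID (2008) Maximizing measures of generic Hölder functions have zero entropy. Nonlinearity 21:993–1000

Morris ID (2021) Prevalent uniqueness in ergodic optimisation. Proc Am Math Soc 149:1631–1639

Motonaga S, Shinoda M (2022) Constrained ergodic optimization for generic continuous functions. arXiv:2211.11932

O'Donnell R (2014) Analysis of Boolean functions. Cambridge University Press, Cambridge

Paninski L (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans Inf Theory 54:4750–4755

Piunovskiy A, Zhang Y (2024) Extreme occupation measures in Markov decision processes with an absorbing state. SIAM J Control Optim 62:65–90

Ross KW (1989) Randomized and past-dependent policies for Markov decision processes with multiple constraints. Oper Res 37:474–477

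Yu H (2022) On linear programming for constrained and unconstrained average-cost Markov decision processes with countable action spaces and strictly unbounded costs. Math Oper Res 47:1474–1499
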